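# HALF A DERIVATIVE: THE SOBOLEV THRESHOLD FOR CLUSTERING BY INVARIANT ATTENTION UNDER RIGID MOTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant Attention replaces each image by a kernel-weighted mean of optimally aligned images. Its original guarantee concerns a single class that is small relative to a reach parameter. We determine how much Sobolev smoothness the iteration needs to keep several classes apart, with no assumption on reach. We work in the continuum with exact means, on transforms of disc-supported images whose $L^2$ norm is at least one and whose $H^s$ norm is bounded.

If $s>1/2$, a class of small diameter $R$ collapses to one orbit and moves by $O(R^{\gamma})$ for an explicit $\gamma>0$, under an upper bound on the bandwidth parameter. With a thresholded Gaussian kernel, classes separated by a large multiple of $R^\gamma$ are therefore recovered exactly. This holds for Euclidean transformations, and for similarity and affine transformations acting isometrically on $L^2$.

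For Euclidean transformations of color images, the threshold is sharp: if $s\le 1/2$, two arbitrarily tight classes at a fixed distance can converge to the same orbit. In that setting our exponent for $s\ge1$, namely $\gamma=(2s-1)/(2s+1)$, is also optimal.

## 1 INTRODUCTION

Self-attention averages similar tokens, and repeated averaging forms clusters (Cheng, 1995; Geshkovski et al., 2023). When the tokens are images in different poses, they should be aligned before they are averaged. The paper *Invariant Attention: Provable Clustering Under Transformations*, cited below as [IA], builds an attention mechanism on this principle. It shows that one class contracts under Euclidean transformations if the class is small compared with the reach of certain transformation manifolds.

Contraction is only part of clustering. Each class must also stay near its starting point, since otherwise two classes can collapse to the same place. Ordinary attention has this property because averages stay in the convex hull of the class. Invariant means need not: each layer realigns the images, and the resulting blur can accumulate with depth. Reach gives no uniform control of this effect, because it is arbitrarily small even for smooth images that are nearly symmetric.

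We ask for which images tight classes are always clustered correctly. For the Sobolev classes defined in Section 2, the answer changes at half a derivative.

- **Above half a derivative**, sufficiently tight classes collapse to distinct orbits near their inputs, for a suitable thresholded kernel (Theorem 4.1 and Corollary 4.2). The constants do not depend on the number of images, and the means need not be unique. The result includes the similarity and affine groups, which [IA] leaves to future work.
- **At or below half a derivative**, there is no such guarantee for Euclidean transformations of color images. An arbitrarily faint texture can make the iteration erase a feature of fixed size (Theorem 5.1).

Section 2 defines the model. Section 3 gives an inequality that takes the place of uniqueness of the invariant mean, and Section 4 uses it to establish clustering. Section 5 presents the counterexamples. Section 6 discusses related work and limitations. The main proofs are in the Appendix.

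## 2 FORMULATION: IMAGE CLASSES AND INVARIANT ATTENTION

### 2.1 TRANSFORMATIONS AND IMAGES

An image is an element of $L^2(\mathbb R^2;\mathbb R^{n_3})$, with norm $\|\cdot\|$. The group $\mathbb T$ is $\mathrm{SE}(2)$, the group of orientation-preserving similarities, or the group of orientation-preserving affine maps. The map $g(z)=Az+b$ acts by
$$(gv)(z)=(\det A)^{-1/2}\,v(g^{-1}z).$$
The determinant factor makes the action isometric. Without it, shrinking two images would make their distance arbitrarily small. The distance between orbits is $d(v,v')=\inf_{g\in\mathbb T}\|gv-v'\|$. Diameters and separations refer to $d$.

We call an image **$s$-regular** if it is a transform of a member of
$$\mathcal I(s,B)=\{v:\ \operatorname{supp}v\subset\{|z|\le1\},\ \ \|v\|\ge1,\ \ \|v\|_{H^s}\le B\}.$$
Positive constants $c,C$ depend only on $s,B,n_3,\mathbb T$ and may change between occurrences. We use two exponents:
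$$\gamma^\star=\frac{\max(2s-1,0)}{2s+1},\qquad 
\gamma=\begin{cases}\gamma^\star,& s\ge1,\\[2pt] \frac{2s-1}{2s}\,\gamma^\star,& \frac12<s<1.\end{cases}$$

### 2.2 INVARIANT WEIGHTS AND INVARIANT MEANS

Given $\beta>0$ and a threshold $\ell\in(0,\infty]$, set
$$W_{ij}=\frac{\kappa(d(v_i,v_j))}{\sum_l\kappa(d(v_l,v_j))},\qquad \kappa(d)=e^{-\beta d^2}\,\mathbf 1\{d<\ell\}.$$
The case $\ell=\infty$ is the maximized Gaussian kernel of [IA]. One layer replaces $v_j$ by the $\mu$-component $v_j^+$ of any solution of
$$\min_{\mu,\,g_1,\dots,g_n}\ \sum_iW_{ij}\|g_iv_i-\mu\|^2. \tag{2.1}$$
Terms of weight zero are omitted. We write $v_j^{(t)}$ for the output of $t$ layers.

At a solution, $v_j^+=\sum_iW_{ij}g_{ij}v_i$, and each $g_{ij}$ aligns $v_i$ optimally with $v_j^+$. If the inputs have diameter $D$, the value of (2.1) is at most $D^2$. Some input is then within $D$ of $v_j^+$, so
$$\|g_{ij}v_i-v_j^+\|=d(v_i,v_j^+)\le2D. \tag{2.2}$$

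## 3 INVARIANT MEANS WITHOUT UNIQUENESS

Contraction stalls if the outputs of a layer are aligned averages of its inputs while the inputs are also nearly aligned averages of the outputs. Such configurations exist in orbit spaces. Our first theorem limits how nearly stationary they can be.

Iterates can spread beyond the unit disc, so we use the rotation-invariant Hilbert norm and the set
$$\|v\|_*=\big\|(1+|z|^2)^{\lceil s\rceil}v\big\|_{H^s},\qquad \mathcal K(B)=\{v:\|v\|\ge\tfrac12,\ \|v\|_*\le B\}.$$
An image is **normalized** if the probability density $|v|^2/\|v\|^2$ has mean zero. For similarities we also require its covariance to have trace $2$, and for affine maps we require covariance $I$. We write $\operatorname{avg}$ for the uniform average over the indices present.

**Theorem 3.1 (Mutual Averaging Inequality)** *Let $s>1/2$ and $\varepsilon\in(0,1)$. Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathcal K(B)$ be normalized, with $d(x_i,y_j)\le D$ for all $i,j$, where $0<D\le c$. Let $g_{ij}$ align $x_i$ optimally with $y_j$, and put*
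$$u_{ij}=g_{ij}x_i-y_j,\qquad r_j=\frac1n\sum_iu_{ij},\qquad r_i'=\frac1n\sum_jg_{ij}^{-1}u_{ij}.$$
*Then, with a constant $C_\varepsilon$ that may also depend on $\varepsilon$,*
$$\operatorname{avg}\|u_{ij}\|^2\le\varepsilon D^2+C_\varepsilon D^\gamma\Big(\operatorname{avg}\|r_j\|+\operatorname{avg}\|r_i'\|+D\operatorname{avg}\|u_{ij}\|_*\Big). \tag{3.1}$$

The residuals $r_j$ and $r_i'$ measure how far each family is from being an average of the other. Thus a layer that barely contracts must have large errors $u_{ij}$ in the Sobolev norm. We will show that the sum of their mean squares over all layers is bounded.

Half a derivative enters through the alignment condition $\langle u_{ij},\zeta y_j\rangle=0$, where $\zeta$ is an infinitesimal transformation. The one derivative in $\zeta$ can be shared between the two factors. The proof is in Appendix B.

## 4 INVARIANT ATTENTION CLUSTERS ABOVE HALF A DERIVATIVE

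We begin with a single class and the kernel of [IA].

**Theorem 4.1 (Collapse with Bounded Drift)** *Let $s>1/2$. Let $v_1,\dots,v_n$ be $s$-regular with diameter at most $R$, where $0<R\le c$. Take $\ell=\infty$ and $0<\beta\le cR^{-2\gamma}$. Then (2.1) has a solution at every layer. For every choice of solutions and every $t\ge1$,*
$$\max_{i,j}d\big(v_j^{(t)},v_i\big)\le CR^\gamma,\qquad 
\max_{i,j}d\big(v_i^{(t)},v_j^{(t)}\big)\le\min\Big(4R,\ \frac{CR^\gamma}{\sqrt t}\Big). \tag{4.1}$$
*Moreover, all $n$ sequences converge to one common orbit.*

The proof is in Appendix C. The drift bound gives the multi-class guarantee.

**Corollary 4.2 (Exact Recovery of Classes)** *Let $s>1/2$. Suppose $s$-regular images are partitioned into classes of diameter at most $R\le c$. Suppose that images in different classes are at distance at least $\Delta\ge C'R^\gamma$, for a sufficiently large constant $C'$. Take $\ell=\Delta/2$ and $0<\beta\le cR^{-2\gamma}$.*

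*At every layer, $W_{ij}>0$ exactly when $i$ and $j$ are in the same class. Each class converges to one orbit within $CR^\gamma$ of all its members, and different limits are at distance at least $\Delta/2$.*

*Proof.* Run each class separately with $\ell=\infty$. By (4.1), its diameter stays at most $4R<\Delta/2$, and distances between classes stay at least $\Delta-2CR^\gamma\ge\Delta/2$. By induction on $t$, every thresholded run on the full dataset consists of such separate runs. ∎

## 5 EXAMPLES: MERGING OF TIGHT CLASSES

The next theorem shows that the invariant mean can merge classes even when attention is restricted to the correct class.

**Theorem 5.1 (Sharpness)** *Let $\mathbb T=\mathrm{SE}(2)$, $n_3=3$ and $s\ge0$, and let $B$ be sufficiently large in terms of $s$. For every $0<R\le c$ there are two classes of three $s$-regular images with these properties.*

1. *Each class has diameter at most $R$.*
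2. *The classes are at distance at least $cR^{\gamma^\star}$.*
3. *For every $0<\beta\le(\log2)/R^2$, running Invariant Attention on each class separately, with $\ell=\infty$, sends both classes to the same limiting orbit.*

*Every invariant mean in these runs is unique up to transformation.*

For $s\le1/2$ we have $\gamma^\star=0$, so the separation stays fixed as $R\to0$. For $s\ge1$ we have $\gamma^\star=\gamma$, so the drift and separation bounds of Section 4 are optimal up to constants. If the six images are processed together with any threshold $\ell>R$, some weight between the classes eventually becomes positive.

Each image in the example contains a smooth feature of amplitude $P$ and a texture of amplitude $H$ at $N$ times its angular frequency. The three textures in a class have different phases. Aligning them misaligns the features by an angle of order $1/N$, and the same misalignment returns at the next layer.

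Both amplitudes decrease, but the loss in $N^2H^4$ is at most four times the loss in $P^4$. A texture of amplitude $N^{-s}$ therefore outlasts a feature of amplitude $cN^{1/2-s}$. Appendix D gives the proof.

## 6 DISCUSSION AND RELATED WORK

The closest work is [IA], from which we take the weights, the mean and the iteration. Its reach hypothesis yields unique means and geometric contraction of one class. Our hypothesis yields a slower rate, but it is uniform over a Sobolev ball and controls where each class ends up.

Without transformations, the iteration is blurring mean shift (Cheng, 1995; Carreira-Perpiñán, 2006). On Riemannian manifolds, uniqueness of means and convergence of consensus are known under curvature and radius conditions (Afsari, 2011; Tron et al., 2013). Le Gouic et al. (2019) obtain fast statistical rates for barycenters in nonnegative curvature when geodesics can be extended. We assume none of these conditions.

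Devilliers et al. (2016) show that noise biases a Fréchet mean in a quotient space. The error studied here is deterministic and accumulates over layers. Mixon et al. (2026) study means for finite groups, including generic uniqueness and triples that cannot be aligned pairwise. Our example uses such a triple, and it resembles the twisted states of oscillator rings (Wiley et al., 2006).

Two ingredients have familiar precedents. Iterated barycenters are treated as martingales by Sturm (2002), in nonpositive curvature. Sharing a derivative between two $H^{1/2}$ functions is classical in degree theory (Brezis & Nirenberg, 1995).

**Limitations and Future Work.** For $1/2<s<1$, our exponents $\gamma$ and $\gamma^\star$ differ, and we do not determine the optimal one. Sharpness is proved only for $\mathrm{SE}(2)$ with three channels, and it is a worst-case statement. The multi-class guarantee uses a thresholded kernel, and all results assume that (2.1) is solved exactly.

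Piecewise smooth images with edges lie in $H^s$ exactly for $s<1/2$, and their transformation manifolds are nondifferentiable (Wakin et al., 2005). They fall just outside Theorem 4.1. Our counterexample uses texture, and whether edges alone can cause merging remains open.

## REFERENCES

- [IA] *Invariant Attention: Provable Clustering Under Transformations.* Manuscript.
- B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. AMS*, 2011.
- H. Brezis and L. Nirenberg. Degree theory and BMO, Part I. *Selecta Math.*, 1995.
- M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML*, 2006.
- Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 1995.
- L. Devilliers, S. Allassonnière, A. Trouvé and X. Pennec. Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. arXiv:1608.03703, 2016.
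- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.
- T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. arXiv:1908.00828, 2019.
- D. G. Mixon, T. Needham and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.
- K.-T. Sturm. Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature. *Ann. Probab.*, 2002.
- R. Tron, B. Afsari and R. Vidal. Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Automat. Control*, 2013.
- M. Wakin, D. Donoho, H. Choi and R. Baraniuk. The multiscale structure of non-differentiable image manifolds. *Proc. SPIE*, 2005.
- D. Wiley, S. Strogatz and M. Girvan. The size of the sync basin. *Chaos*, 2006.

## APPENDIX

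## A PRELIMINARIES

In Appendices A–C we assume $s>1/2$. Put $\sigma=\max(1-s,0)<s$ and $\|\cdot\|_-=\|\cdot\|_{H^{-\sigma}}$. Let $U_\alpha$ be rotation by $\alpha$ about the origin, and let $\partial$ be its generator. Write $v_{[k]}$ for the component of $v$ of angular frequency $k\in\mathbb Z$. These components are orthogonal in every rotation-invariant Hilbert norm used below.

**Generators.** Transformations in a compact subset of $\mathbb T$ are uniformly bounded for $\|\cdot\|_*$. An element $\zeta$ of the Lie algebra acts as a skew-symmetric first-order operator with affine coefficients, so $\|\zeta v\|_{H^{s-1}}\le C|\zeta|\|v\|_*$. By density of Schwartz functions, the map $t\mapsto\langle u,e^{t\zeta}v\rangle$ is $C^1$ whenever $\|u\|_*$ and $\|v\|_*$ are finite. For $|\zeta|\le1$,
$$\|(e^\zeta-I)v\|_-\le C|\zeta|\,\|v\|_*,\qquad 
|\langle u,\zeta v\rangle|\le C|\zeta|\,\|u\|_*\|v\|_{H^\sigma}. \tag{A.1}$$

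**Angular smoothness.** For integers $0\le j\le\lceil s\rceil$, multiplication by $(1+|z|^2)^{-\lceil s\rceil}$ maps $H^j$ boundedly into the $L^2$-domain of $\partial^j$. Interpolation gives
$$\sum_k|k|^{2s}\|v_{[k]}\|^2\le C\|v\|_*^2. \tag{A.2}$$

**Lemma A.1.**

1. *On any $L^2$-compact set of images of norm at least $1/2$, the condition $\langle gv,v'\rangle\ge1/8$ confines $g$ to a compact subset of $\mathbb T$. This condition holds if $\|gv-v'\|\le1/2$.*
2. *Every member of $\mathcal K(B)$ is normalized by a transformation in a fixed compact set.*
3. *If $x,y\in\mathcal K(B)$ are normalized and $\|gx-y\|\le D\le c$, then $g=e^\zeta U_\alpha$ with $|\zeta|\le CD$.*

*Proof.* (1) Suppose first that $v,v'$ are bounded and supported in a disc of radius $L$. If $A$ has singular values $a_1,a_2$, the area of overlap gives
$$|\langle gv,v'\rangle|\le C_{v,v'}\prod_i\min(a_i,a_i^{-1})^{1/2}.$$
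The inner product vanishes when $|b|>L(1+\|A\|)$. Hence it tends to zero as $g$ leaves compact sets. Approximation in $L^2$ makes this convergence uniform on compact sets of images.

(2) By Rellich's theorem, $\mathcal K(B)$ is compact in $L^2$. By Cauchy–Schwarz, the mean and covariance of $|v|^2/\|v\|^2$ are $L^2$-Lipschitz on it. The covariance is positive definite, and uniformly so by compactness.

(3) By (1), $gx$ lies in a fixed set $\mathcal K(B')$. Comparing its mean and covariance with those of $y$ gives $|b|+\|AA^{\mathsf T}-I\|\le CD$. Now use the polar decomposition of $A$. ∎

Part (1) also shows that (2.1) has a solution when the inputs have norms at least $1/2$ and diameter $D\le1/10$. Take a minimizing sequence with nearly optimal alignments and $g_1=I$. The argument for (2.2) gives $\|g_iv_i-v_1\|\le4D+o(1)$, so the $g_i$ have convergent subsequences.

## B PROOF OF THEOREM 3.1

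We first find a nearby image whose displacement under any approximate symmetry of $w$ is almost tangent to the orbit of $w$.

**Lemma B.1 (Symmetrization).** *Let $w$ have angular frequencies $|k|\le N$, where $N\ge1$. Let $\delta>0$ and $\epsilon\in(0,1)$. There is a projection $\theta$ of $w$ onto a symmetric set of frequencies such that*
$$\|w-\theta\|_-\le10N\delta/\epsilon.$$
*Moreover, for every $\alpha$ with $\|U_\alpha w-w\|_-\le\delta$, there is a real $\xi$ with*
$$|\xi|\le\epsilon/N,\qquad\|U_\alpha\theta-\theta-\xi\,\partial w\|_-\le3\epsilon\delta.$$

*Proof.* Let $L=\lceil2\pi N/\epsilon\rceil\le 8N/\epsilon$. By Dirichlet's approximation theorem, each such $\alpha$ can be written as
$$\alpha=2\pi p/q+\xi,\qquad \gcd(p,q)=1,\quad q\le L,\quad q|\xi|\le\epsilon/N.$$
Since $U_{q\xi}=U_\alpha^q$, we have $\|U_{q\xi}w-w\|_-\le q\delta$. The bound $|e^{i\phi}-1|\ge|\phi|/2$ for $|\phi|\le1$ then gives
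$$\|\xi\,\partial w\|_-\le2\delta,\qquad\|U_{2\pi p/q}w-w\|_-\le3\delta.$$
Let $\Pi_q$ project onto frequencies divisible by $q$. On all other frequencies $|e^{2\pi ikp/q}-1|\ge4/q$, so $\|w-\Pi_qw\|_-\le q\delta$.

Let $Q$ be the least common multiple of all denominators that occur. Select denominators $q_1,q_2,\dots$ whose successive least common multiples $Q_l$ increase strictly from $Q_0=1$ to $Q$. Each increase is by a factor of at least two. The projections commute, so
$$\|w-\Pi_{Q_l}w\|_-\le\delta\sum_{j\le l}q_j\le\delta\min(2Q_l,\ 2Q_{l-1}+L).$$

*Case 1: $Q>N$.* Take the first $l$ with $Q_l>N$. Then $\Pi_{Q_l}w=w_{[0]}$ lies within $(2N+L)\delta$ of $w$. Choose $\theta=w_{[0]}$, and use $\xi=0$ in the conclusion.

*Case 2: $Q\le N$ and $\|\partial\Pi_Qw\|_-\le2NQ\delta/\epsilon$.* The nonzero frequencies of $\Pi_Qw$ have size at least $Q$. Hence $\|w-w_{[0]}\|_-\le2Q\delta+2N\delta/\epsilon$, and the same choice works.

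*Case 3: $Q\le N$ and $\|\partial\Pi_Qw\|_->2NQ\delta/\epsilon$.* Choose $\theta=\Pi_Qw$. Then $\|w-\theta\|_-\le2Q\delta$ and
$$\|\partial(w-\theta)\|_-\le2NQ\delta\le\epsilon\|\partial w\|_-.$$
Since $q$ divides $Q$, we have $U_\alpha\theta=U_\xi\theta$. Taylor's formula gives $\|U_\xi\theta-\theta-\xi\partial\theta\|_-\le\frac12N|\xi|\,\|\xi\partial w\|_-\le\epsilon\delta$. Also $\|\xi\partial(\theta-w)\|_-\le2\epsilon\delta$. ∎

**Choice of $\theta$.** Rotating individual images preserves normalization and all terms of (3.1). By Lemma A.1(3) and (A.1),
$$g_{ij}=e^{\zeta_{ij}}U_{\alpha_{ij}},\qquad|\zeta_{ij}|\le CD,\qquad\|U_{\alpha_{ij}}x_i-y_j\|_-\le CD.$$
We may therefore rotate the images so that all are within $CD$ of $x_1$ in $\|\cdot\|_-$. The display also holds for the new representatives, and it gives $\|U_{\alpha_{ij}}x_1-x_1\|_-\le CD$.

Set $N=D^{-2/(2s+1)}$ and $\eta=ND=D^{\gamma^\star}$. Then
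$$D\le\eta,\qquad N^{-s}\le\eta,\qquad N^{-2s}=D\eta.$$
Let $\Pi$ project onto frequencies $|k|\le N$. Apply Lemma B.1 to $w=\Pi x_1$ with $\delta=CD$, leaving $\epsilon$ to be chosen. The resulting $\theta$ satisfies $\|\theta\|_*\le B$ and, by (A.2), $\|x_1-\theta\|_-\le C\eta/\epsilon$.

For $0\le t\le1$, the differences
$$x_i-\theta,\qquad y_j-\theta,\qquad e^{t\zeta_{ij}}U_{\alpha_{ij}}\theta-y_j \tag{B.1}$$
are $O(\eta/\epsilon)$ in $H^{-\sigma}$ and $O(1)$ in $H^s$. By interpolation, their $H^\sigma$ norms, and hence their $L^2$ norms, are at most $C\rho$, where
$$\rho=(\eta/\epsilon)^\lambda,\qquad\lambda=\frac{s-\sigma}{s+\sigma}=\min(1,2s-1).$$

**Decomposition.** Write $u_{ij}=g_{ij}(x_i-\theta)-(y_j-\theta)+(g_{ij}\theta-\theta)$. Taking inner products with $u_{ij}$ and averaging gives
$$\operatorname{avg}\|u_{ij}\|^2=\operatorname{avg}\langle r_i',x_i-\theta\rangle-\operatorname{avg}\langle r_j,y_j-\theta\rangle+\operatorname{avg}\langle u_{ij},g_{ij}\theta-\theta\rangle. \tag{B.2}$$
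The first two terms total at most $C\rho(\operatorname{avg}\|r_i'\|+\operatorname{avg}\|r_j\|)$.

For the last term, fix $i,j$ and drop the indices. For every generator $\zeta'$, optimality of $g$ gives $\langle gx,\zeta'y\rangle=0$. By skew-symmetry,
$$\langle u,\zeta'y\rangle=0. \tag{B.3}$$
Split $g\theta-\theta=(e^\zeta-I)U_\alpha\theta+(U_\alpha\theta-\theta)$. By (B.3), (A.1) and the bound on (B.1),
$$|\langle u,(e^\zeta-I)U_\alpha\theta\rangle|=\Big|\int_0^1\langle u,\zeta(e^{t\zeta}U_\alpha\theta-y)\rangle\,dt\Big|\le CD\rho\|u\|_*.$$

Since $\|\xi\partial\Pi(x_1-y)\|_-\le C\epsilon D$, Lemma B.1 gives
$$\|U_\alpha\theta-\theta-\xi\partial\Pi y\|_-\le C\epsilon D.$$
By (B.3), Cauchy–Schwarz and (A.2), using $s>1/2$,
$$|\langle u,\xi\partial\Pi y\rangle|=|\langle u,\xi\partial(I-\Pi)y\rangle|\le C|\xi|N^{1-2s}\|u\|_*\le CD\eta\|u\|_*.$$
Altogether,
$$|\langle u,g\theta-\theta\rangle|\le CD(\rho+\eta)\|u\|_*+C\epsilon D\|u\|_{H^\sigma}. \tag{B.4}$$

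**Choice of $\epsilon$.** If $s\ge1$, then $\sigma=0$ and $\|u\|\le D$. Take $\epsilon$ to be a small constant multiple of $\varepsilon$. The last term of (B.4) is then at most $\varepsilon D^2$, and $\rho+\eta\le C_\varepsilon D^\gamma$.

If $1/2<s<1$, take $\epsilon=\eta^{\lambda/(1+\lambda)}=D^\gamma$. Then $\eta\le\rho=D^\gamma$, and the last term of (B.4) is at most $CD^{1+\gamma}\|u\|_*$.

In both cases, (B.2) gives (3.1). ∎

## C PROOF OF THEOREM 4.1

Let $D_t$ be the diameter at layer $t$. Put
$$S_T=\sum_{t<T}D_t^2,\qquad u_{ij}^{(t)}=g_{ij}^{(t)}v_i^{(t)}-v_j^{(t+1)}.$$

**Lemma C.1 (Drift and Sobolev Budget).** *There are constants $c_0\in(0,1/256]$ and $B_1$ with the following property. Suppose layers $0,\dots,T$ exist, where $T\ge1$. Suppose that $S_T\le c_0$ and that all weights used are at least $1/(2n)$. Then:*

1. *For $t\le t'\le T$, we have $d(v_j^{(t')},v_i^{(t)})\le D_t+2(S_{t'}-S_t)^{1/2}$.*
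2. *Every image in these layers has a normalized representative in $\mathcal K(B_1)$.*
3. *For these representatives, $E_t=\operatorname{avg}\|u_{ij}^{(t)}\|_*^2$ satisfies $\sum_{t<T}E_t\le C$.*

*Proof.* We follow a random path backward through the layers. Start from an index $i_T$ and $G_T=I$. Given $i_{t+1}=j$, choose $i_t=i$ with probability $W_{ij}^{(t)}$, and set
$$G_t=G_{t+1}g_{ij}^{(t)},\qquad M_t=G_tv_{i_t}^{(t)}.$$
The increment $M_t-M_{t+1}=G_{t+1}u_{ij}^{(t)}$ has conditional mean zero. By (2.2), its norm is at most $2D_t$. Thus $M_T,M_{T-1},\dots,M_0$ is a martingale on a finite probability space.

(1) Starting the path at layer $t'$ gives $\mathbb E\|M_t-v_j^{(t')}\|^2\le4(S_{t'}-S_t)$. Some orbit in layer $t$ is therefore within $2(S_{t'}-S_t)^{1/2}$ of $v_j^{(t')}$. The triangle inequality finishes the proof.

(2) Fix a representative $v\in\mathcal I(s,B)$ of $v_1$. By (1), we may choose the representatives in all layers within $4\sqrt{c_0}\le1/4$ of $v$. Run the path with these representatives. By Lemma A.1(1), the symmetric set
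$$\Omega=\{g:\|gv'-v''\|\le1\text{ for some }v',v''\in\mathcal I(s,B)\}$$
is relatively compact. Choose $C_1\ge1$ to bound both the operator norms of its elements for $\|\cdot\|_*$ and the $\|\cdot\|_*$ norms of the layer-zero representatives. This constant does not depend on $c_0$.

If $\|M_t-M_{t'}\|\le1/2$, then $\|G_tv-G_{t'}v\|\le1$, so
$$G_{t'}^{-1}G_t\in\Omega. \tag{C.1}$$
Mark each successive time at which the martingale has moved by at least $1/4$ since the previous mark, or since the start. Its steps have norm at most $1/4$, so (C.1) applies between consecutive marks. By Doob's inequality, the conditional probability of another mark is at most $64S_T$.

If there are $J$ marks, then $G_0\in\Omega^{J+1}$. Hence, for small enough $c_0$,
$$\mathbb E\|M_0\|_*^2\le\sum_{k\ge0}C_1^{2k+4}(64c_0)^k\le2C_1^4.$$
Jensen's inequality bounds $\|v_j^{(T)}\|_*$, and the same argument applies to earlier layers. All $L^2$ norms are at least $3/4$. Lemma A.1(2) now gives (2).

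(3) Take $i_T$ uniformly at random. Martingale increments are orthogonal in $\|\cdot\|_*$, so
$$\sum_{t<T}\mathbb E\|M_t-M_{t+1}\|_*^2\le2C_1^4.$$
For $t\le T-2$, the event $\|M_{t+2}-M_T\|\le1/4$ has probability at least $1/2$. On this event $G_{t+1}\in\Omega$ by (C.1), and each pair $(i_t,i_{t+1})$ has conditional probability at least $1/(4n^2)$. For $t=T-1$, both conclusions hold without conditioning.

The $t$-th summand is therefore at least $E_t/(8C_1^2)$. Passing to normalized representatives changes $E_t$ by a bounded factor. ∎

**Induction.** Suppose that layers $0,\dots,T$ exist and
$$S_T\le\min\big(c_0,\ 1/(8\beta)\big). \tag{C.2}$$
This holds for $T=1$. We will show that
$$S_{T+1}\le C_2R^{2\gamma}, \tag{C.3}$$
with $C_2$ independent of $T,n,R$ and $\beta$. If the constant $c$ in Theorem 4.1 is small enough, this gives (C.2) for $T+1$. The next layer then exists by the remark after Lemma A.1.

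Under (C.2), the weights are at least $e^{-1/8}/n$, so Lemma C.1 applies. Define
$$\varphi_t(\mu)=\frac1n\sum_id(v_i^{(t)},\mu)^2,\qquad V_t=\inf_\mu\varphi_t(\mu),\qquad b_t=e^{\beta D_t^2}-1.$$
For $t<T$ we have $b_t\le2\beta D_t^2$. The kernel values lie in $[e^{-\beta D_t^2},1]$, so optimality in (2.1) gives
$$V_t\le\varphi_t(v_j^{(t+1)})\le(1+b_t)V_t,\qquad D_{t+1}^2\le8V_t. \tag{C.4}$$
The last bound follows from the triangle inequality, averaged over the inputs.

Use the notation of Theorem 3.1 with $x_i=v_i^{(t)}$ and $y_j=v_j^{(t+1)}$. The variance decomposition in Hilbert space gives
$$\frac1n\sum_i\|u_{ij}\|^2\ge\|r_j\|^2+V_t,\qquad\frac1n\sum_j\|u_{ij}\|^2\ge\|r_i'\|^2+V_{t+1}.$$
Combining this with (C.4),
$$\operatorname{avg}\|r_j\|^2+\operatorname{avg}\|r_i'\|^2\le(1+2b_t)V_t-V_{t+1}. \tag{C.5}$$

For $t\le T$, put $Z_t=V_t\prod_{k<t}(1+2b_k)^{-1}$. Since $\prod_{k<T}(1+2b_k)\le e^{4\beta S_T}<2$, we have $V_t/2\le Z_t\le V_t$. By (C.5), the sequence $Z_t$ is nonincreasing, and the right side of (C.5) is at most $2(Z_t-Z_{t+1})$. Also
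$$Z_0\le R^2,\qquad D_{t+1}^2\le16Z_t. \tag{C.6}$$

Call $t\in\{1,\dots,T-1\}$ *slow* if $Z_t>Z_{t-1}/2$. At the other times $Z_t\le Z_{t-1}-Z_t$, so those values sum to at most $R^2$.

At a slow time, (2.2) and (C.6) give $d(x_i,y_j)^2\le128Z_t$. Apply Theorem 3.1 on $\mathcal K(B_1)$ with $D^2=128Z_t$ and $\varepsilon=1/256$. Since $\operatorname{avg}\|u_{ij}\|^2\ge Z_t$,
$$Z_t\le CZ_t^{\gamma/2}\Big(\sqrt{Z_t-Z_{t+1}}+\sqrt{Z_tE_t}\Big).$$
Square, divide by $Z_t$, and use concavity of $z\mapsto z^\gamma$:
$$Z_t\le C\big(Z_t^\gamma-Z_{t+1}^\gamma\big)+CR^{2\gamma}E_t.$$
Summing and applying Lemma C.1(3) yields $\sum_{t<T}Z_t\le CR^{2\gamma}$. With (C.6), this proves (C.3) and closes the induction.

**Conclusion.** We have shown that $\sum_tD_t^2\le C_2R^{2\gamma}$. Lemma C.1(1) gives the drift bound and shows that the orbits form Cauchy sequences whose mutual distances tend to zero. Compactness of $\mathcal K(B_1)$ supplies their common limit. Finally, monotonicity gives $Z_{t-1}\le\min(R^2,CR^{2\gamma}/t)$, so (C.6) gives the diameter bound. ∎

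## D PROOF OF THEOREM 5.1

It suffices to treat $s\ge1/2$, since the examples for $s=1/2$ also serve for smaller $s$.

**The images.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $\vartheta$ be the polar angle. Fix orthonormal, smooth, real radial functions $\chi_1,\chi_2$ supported in $\{1/2\le|z|\le1\}$. For $e\in\{1,2\}$, a large integer $N$ and $P,H\in\mathbb C$, define
$$x_e(P,H)=\Big(\chi_1+\sqrt2\,\chi_e\operatorname{Re}(Pe^{2i\vartheta}),\ \ H\chi_1e^{2iN\vartheta}\Big).$$
These images are even functions of $z$ and have norm at least one. The map $(P,H)\mapsto x_e(P,H)$ is an isometry, and rotations act by $(P,H)\mapsto(e^{i\phi}P,e^{iN\phi}H)$.

For a small absolute constant $a>0$, set
$$H_0=N^{-s},\qquad P_0=aN^{1/2-s},\qquad\omega=e^{2\pi i/3}.$$
Class $e$ consists of $x_e(P_0,\omega^lH_0)$ for $l=0,1,2$. The $H^s$ norms are bounded independently of $N$.

Aligning the textures shows that any triple $x_e(P,\omega^lH)$ has diameter at most $2\pi|P|/(3N)$. Choose $N$ so that $2\pi P_0/(3N)\in[R/2,R]$. Then property 1 holds, and $P_0\ge cR^{\gamma^\star}$.

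**Separation.** Let $T_b$ denote translation. If $x$ is supported in the unit disc and $\|x\|\ge1$, then $T_{kb}x\perp x$ for $k=\lceil2/|b|\rceil$. The triangle inequality gives
$$\|T_bx-x\|\ge\tfrac13\min(|b|,1). \tag{D.1}$$
Suppose also that $x,y$ are even and $\|T_bx-y\|=\delta<1/6$. Then $\|T_{-b}x-y\|=\delta$, so $\|T_{2b}x-x\|\le2\delta$. By (D.1),
$$|b|\le3\delta. \tag{D.2}$$

Apply this to the first channels of images from different classes. These channels have bounded gradients, and their distance after any rotation is $\sqrt2P_0$. If a rigid motion brings them within $\delta<1/6$, then $\sqrt2P_0\le\delta+C|b|\le C\delta$. This proves property 2.

**Optimal alignments use no relative translation.** Let $x,y$ belong to one family $x_e(\cdot,\cdot)$. Suppose $b\ne0$ and $\delta=\|T_bx-y\|\le10a/N$. We have $\|\nabla(x-y)\|\le CN\|x-y\|$. By (D.1) and (D.2),
$$\|(T_b-I)(x-y)\|\le CN|b|\big(\delta+\|T_bx-x\|\big)\le Ca\|T_bx-x\|.$$
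For small $a$, evenness now gives
$$\|T_bx-y\|^2-\|x-y\|^2=\langle(T_b-I)x,(T_b-I)y\rangle>0. \tag{D.3}$$

After minimizing over $\mu$, the objective (2.1) with weights $w_l$ becomes $\sum_{l<m}w_lw_m\|g_lv_l-g_mv_m\|^2$. For a triple with $|P|\le a$, (2.2) bounds each pair distance at an optimum by $10a/N$. By (D.3), removing all relative translations would improve the objective unless they already vanish. We therefore need only optimize over rotations. The same is true of distances within the triple.

**One layer.** Suppose the current triple is $x_e(P,\omega^lH)$, with
$$0<|P|\le P_0,\qquad H_0^4/2\le|H|^4\le H_0^4. \tag{D.4}$$
In particular $|P|^2\le N|H|^2$. The three orbits are distinct. They are equidistant because multiplying the second component by $\omega$ commutes with $\mathbb T$. The weights for output $0$ thus satisfy
$$w_0>w_1=w_2\ge w_0/2.$$

Let $\phi_l$ be optimal phases, and put $\psi_l=N\phi_l+2\pi l/3$. Define
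$$A_P=\sum_lw_le^{i\phi_l},\quad A_H=\sum_lw_le^{i\psi_l},\quad V_P=1-|A_P|^2,\quad V_H=1-|A_H|^2.$$
The output has amplitudes $P^+=PA_P$ and $H^+=HA_H$. Its cost is
$$|P|^2V_P+|H|^2V_H\le C|P|^2/N^2.$$
Hence $V_P=O(N^{-2})$ and $V_H=O(N^{-1})$.

Stationarity in $\phi_l$ gives
$$|P|^2\operatorname{Im}\big(e^{i\phi_l}\overline{A_P}\big)=-N|H|^2\operatorname{Im}\big(e^{i\psi_l}\overline{A_H}\big).$$
The $w$-weighted mean square of the imaginary part on the left is at most $V_P$. For large $N$, the points $e^{i\psi_l}$ lie in a short arc, so the corresponding mean square on the right is at least $V_H/2$. Therefore
$$N^2|H|^4V_H\le2|P|^4V_P. \tag{D.5}$$
Since $V\le1-(1-V)^2\le2V$ for $V\in[0,1]$, it follows that
$$N^2\big(|H|^4-|H^+|^4\big)\le4\big(|P|^4-|P^+|^4\big). \tag{D.6}$$

**Uniqueness.** With indices modulo $3$, represent $\delta_l=\phi_{l+1}-\phi_l$ by numbers of size $O(1/N)$. Then $\sum_l\delta_l=0$. The cost is $\sum_lw_lw_{l+1}F(\delta_l)$, where
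$$F(\delta)=|P|^2|e^{i\delta}-1|^2+|H|^2|\omega e^{iN\delta}-1|^2.$$
By (D.5), $V_H=O(N^{-2})$ and $|H|^2V_H=O(|P|^2N^{-3})$. Hence there are integers $m_l$, with sum $1$, such that
$$N\delta_l=2\pi\big(m_l-\tfrac13\big)+O(N^{-1}),\qquad 
F(\delta_l)=\Big(\frac{2\pi|P|}N\Big)^2\Big[\big(m_l-\tfrac13\big)^2+O(N^{-1})\Big].$$

Measure cost in units of $w_1^2(2\pi|P|/N)^2$. Aligning the textures exactly with $(m_0,m_1,m_2)=(0,1,0)$ costs at most $8/9$. Any $m_l\notin\{0,1\}$ costs at least $16/9-O(N^{-1})$. So at an optimum exactly one $m_l$ equals $1$, and the others vanish.

That index must be $l=1$. Otherwise, exchanging $\delta_l$ with $\delta_1$ lowers the cost, because $w_1w_2<w_0w_1=w_2w_0$.

Every optimum therefore lies in the convex set
$$\sum_l\delta_l=0,\qquad\big|N\delta_l-2\pi\big(m_l-\tfrac13\big)\big|\le1,\qquad m=(0,1,0).$$
The cost is strictly convex there, so the mean is unique up to transformation. The form of the $\delta_l$ also gives $V_P\ge c/N^2$.

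**Iteration.** By uniqueness and the symmetry $\omega$, the next triple is $x_e(P^+,\omega^lH^+)$, up to transformations. Summing (D.6) over layers gives
$$|H_t|^4\ge H_0^4-4P_0^4/N^2=(1-4a^4)H_0^4.$$
Also $0<|P^+|^2\le(1-c/N^2)|P|^2$. Thus (D.4) holds at every layer, $P_t\to0$, and $|H_t|$ decreases to a limit $H_\infty$.

The recursion for $(|P_t|,|H_t|)$ is the same for both classes. They therefore converge to the common orbit of $x_1(0,H_\infty)=x_2(0,H_\infty)$. This proves property 3. ∎
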